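\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\widehat{\mu}}

\title{Which Identified Sets Can Be Debiased?\\ Averages of Conditional Polytopes with Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a sharp identified set can be learned at the usual rate of debiased machine learning, $N^{-1/2}+\eps^2$, if all that is known about the first stage is a bound $\eps$ on its root-mean-square error. We consider sets that average, over the controls, a polytope determined by a finite-dimensional conditional law. Under continuity and a finiteness condition met by semialgebraic models, some estimator attains the usual rate in Hausdorff distance if and only if the set is cut out by finitely many smooth unconditional moment inequalities with a known coefficient matrix. For smooth, strictly feasible conditional inequalities with an estimated matrix, we construct a confidence region with finite-sample coverage and no margin condition. The shape of the set controls the region's allowance for bias through the equation $r=\eps\sqrt{\omega(r)}$, where $\omega(r)$ is the largest diameter of a cap of depth $r$. If the conditional vertices are smooth and the edges can tilt in every direction, no procedure improves on $r$. In dimension two or more, root-$N$ inference then requires $\eps=O(N^{-3/8})$ even for the roundest sets. Under positive selection into employment, bounds on the overall wage distribution on a grid obey the usual rate. Joint bounds on average within-group quantiles do not.
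\end{abstract}

\section{Introduction}

Restrictions that partially identify a parameter are usually credible only among comparable individuals. \citet{BGIM}, for example, assume that workers' wages stochastically dominate those of nonworkers with the same characteristics. A population parameter is then bounded by averaging over characteristics. With many of them, the conditional distributions must be estimated by machine learning. \citet{KS} show that this can be free of cost to first order. Given finitely many Neyman-orthogonal moment inequalities, their confidence region covers the set that the inequalities define, and a first-stage error of order $o(N^{-1/4})$ suffices. Their general theory takes the inequalities as an input. It leaves open when such inequalities describe the sharp set, and what can be done when they do not.

This paper answers both questions for identified sets of the form
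\begin{equation}\label{eq:set}
\Theta_I(P)=\big\{\E\,\theta(X):\ \theta(x)\in\Gamma(\mu(x))\text{ for all }x\big\}.
\end{equation}
Here $X$ collects the controls, the vector $\mu(x)$ indexes the conditional law of the other observables within a finite-dimensional mixture family, and $\Gamma(\mu)$ is a polytope. We assume only that the first stage is within $\eps$ of $\mu$ in root mean square.

The first contribution is a characterization. Suppose that $\Gamma$ is continuous and has finitely many regimes, in the sense of Assumption~\ref{ass:regimes}. If any estimator attains the Hausdorff rate $N^{-1/2}+\eps^2$, then
\begin{equation}\label{eq:integrated}
\Theta_I(P)=\big\{\theta:\ A\theta\le \E\,b(\mu(X))\big\}\qquad\text{for every }P,
\end{equation}
with a known matrix $A$ and a function $b$ whose derivative is locally Lipschitz. Conversely, \eqref{eq:integrated} yields orthogonal moments that attain the rate. In this class, therefore, finite orthogonal systems reach every set that any method can debias. A parallel result for confidence regions requires only semiconcavity of $b$, but it still forces a known matrix.

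The second contribution is the rate when the matrix has to be estimated. Let $\Gamma(\mu)=\{\theta:A(\mu)\theta\le b(\mu)\}$ be smooth and strictly feasible. We construct a region that covers $\Theta_I(P)$ in finite samples, without margin or uniqueness conditions. Its allowance for first-stage bias is at most of order $\eps^2+r$, where
\begin{equation}\label{eq:fixed}
r=\eps\sqrt{\omega(r)}
\end{equation}
and $\omega(r)$ is the largest diameter of a cap of depth $r$ cut from the set implied by the first stage. If the vertices of $\Gamma$ are smooth and its edges can tilt in every direction, $r$ is also a lower bound for all procedures. The first-stage contribution to the minimax rate is then a function of the identified set alone. It runs from $\eps^{4/3}$ for a round set to $\eps$, the plug-in rate, for a set with a flat face. With smooth vertices, one edge that turns with positive probability is already enough for the lower bound $\eps^{4/3}$.

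The results separate problems that look alike. Under positive selection, the inequalities of \citet{KS} for the wage distribution on a grid are sharp and have the form \eqref{eq:integrated}. The set for average within-group quantiles has a turning edge, so root-$N$ inference on it needs $\eps=O(N^{-3/8})$. A regression with a bracketed wage can be debiased when the treatment has two categories, but not when it has three or more.

This paper contributes to the literature on debiased inference under partial identification. \citet{Semenova} and \citet{LM} treat support functions, and \citet{BenMichael} and \citet{KhS} treat averages of conditional linear programs. These papers give sufficient conditions, based on margin or density restrictions or on smoothing. \citet{JLS} obtain validity from dual feasibility when the constraints are known. We give necessary conditions and allow the constraint matrix to be estimated. Without a first stage, \citet{KaidoSantos} observe that a flat face with an estimated slope obstructs regular estimation; see also \citet{BMM} and \citet{HP}. There the obstruction affects the limit law. Here it affects the rate, and it survives when averaging has made the set strictly convex.

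Several tools are borrowed. The formulation of the first stage follows \citet{BKW} and \citet{JS}, who study smooth functionals. Lower bounds by random signs go back to \citet{RR} and \citet{IS}, and \citet{LNS} study nonsmooth integrals of a regression function. The exponent $4/3$ is known as an upper bound for plug-in rules under a margin condition \citep{AT,LvdL}. \citet{HLGS} connect the curvature of a feasible set with fast rates in online learning. Additivity of offsets for polytopes with a common normal fan is classical \citep{McMullen}. Our region is bias-aware in the sense of \citet{Donoho} and \citet{AK}, and its penalty has the dual form familiar from distributionally robust optimization \citep{BM}.

\paragraph{Structure of the paper.} Section~\ref{sec:setup} gives the framework and the procedure. Section~\ref{sec:examples} describes the examples, and Section~\ref{sec:results} states the results. All proofs are in the appendix.

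\section{Setup}\label{sec:setup}

\subsection{Framework}

We observe $N$ i.i.d.\ copies of $Z=(X,Y)$ and write $\E_N$ for the sample mean. Estimators, regions and suprema are taken to be measurable.

\begin{assumption}[Sampling]\label{ass:sampling}
The law $P_X$ of $X$ is atomless. Given $X=x$, $Y$ has law $Q_{\mu(x)}$. The map $\mu\mapsto Q_\mu$ is affine on an open convex set $U\subset\R^m$, and a known bounded statistic $T=T(Y)$ has mean $\mu$ under $Q_\mu$. The function $\mu(\cdot)$ takes values in a compact subset of $U$.
\end{assumption}

This assumption is maintained throughout. It covers every discrete $Y$ with finitely many values, with $\mu$ the vector of cell probabilities. The dimension of $X$ is unrestricted.

The model assigns to each $\mu\in U$ a non-empty polytope $\Gamma(\mu)\subset\R^d$, with support function $h(q,\mu):=\max_{\theta\in\Gamma(\mu)}q'\theta$. The set \eqref{eq:set} is compact and convex, with support function
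\[
\sigma_P(q):=\E\,h(q,\mu(X)).
\]
Because $P_X$ is atomless, a compact conditional set that is not convex may be replaced by its convex hull \citep[Chapter~2]{Molchanov}. A \emph{direction} is a unit vector $q$, and $d_H$ denotes Hausdorff distance.

Fix a compact convex set $\K\subset U$. The first stage $\hm$ is a function of $x$ with values in $\K$. It is computed on a separate sample and treated as fixed. The distributions compatible with it are
\[
\PP(\eps):=\big\{P:\ X\sim P_X,\ \ \mu(X)\in\K,\ \ \E\|\mu(X)-\hm(X)\|^2\le\eps^2\big\}.
\]
Let $P_*$ be the member with $\mu=\hm$, and write $\Theta_*$ and $\sigma_*$ for its identified set and support function. Our procedures do not use $P_X$, while our lower bounds allow it to be known. A region $\widehat C$ is \emph{honest} at level $1-\tau$ if $P(\Theta_I(P)\subseteq\widehat C)\ge1-\tau$ for all $P\in\PP(\eps)$.

\begin{definition}[Second-order inference]\label{def:second}
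The model is \emph{second-order estimable} if for every $\K$ there is a constant $C$ such that, for all $\hm$, $\eps$ and $N$, some estimator satisfies
\[
P\big(d_H(\widehat\Theta,\Theta_I(P))\le C(N^{-1/2}+\eps^2)\big)\ge0.9\qquad\text{for all }P\in\PP(\eps).
\]
It is \emph{second-order coverable} if, with the same quantifiers, some region that is honest at level $0.9$ satisfies this inequality at $P=P_*$.
\end{definition}

Coverability says that guarding against first-stage error costs only $\eps^2$ when the first stage happens to be correct. Lower bounds take the following form.

\begin{definition}[Barrier]\label{def:barrier}
A number $r>0$ is a \emph{barrier} in direction $q$ if the following hold for every $N$.
\begin{enumerate}
\item[(a)] Every estimator $\widehat\sigma$ has $\sup_{P\in\PP(\eps)}P(|\widehat\sigma-\sigma_P(q)|\ge r)\ge1/2$.
\item[(b)] Every region that is honest at level $1-\tau$ has $P_*\big(\sup_{\theta\in\widehat C}q'\theta\ge\sigma_*(q)+r\big)\ge1-\tau$.
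\end{enumerate}
\end{definition}

A barrier in any direction is a lower bound on Hausdorff error. It remains one in every larger model that contains $\PP(\eps)$.

For a compact convex set $S$, the diameter of its cap of depth $s$ in direction $q$ is
\[
\omega_q(s;S):=\operatorname{diam}\Big\{\theta\in S:\ q'\theta\ge\max_{\vartheta\in S}q'\vartheta-s\Big\}.
\]
This function is non-decreasing in $s$. Shrinking a cap towards a maximizer shows that $\omega_q(s;S)/s$ is non-increasing. Define
\begin{equation}\label{eq:rq}
r_q(\eps):=\sup\big\{s\ge0:\ s^2\le\eps^2\,\omega_q(s;\Theta_*)\big\},\qquad r(\eps):=\sup_{\|q\|=1}r_q(\eps).
\end{equation}
Thus $r(\eps)$ is the largest solution of \eqref{eq:fixed} with $\omega=\sup_q\omega_q(\cdot\,;\Theta_*)$.

\subsection{Proposed procedure}

\begin{assumption}[Smooth inequalities]\label{ass:lp}
$\Gamma(\mu)=\{\theta:A(\mu)\theta\le b(\mu)\}$, where $A$ and $b$ have finitely many rows and are twice continuously differentiable on $U$. For every $\mu\in U$, the set $\Gamma(\mu)$ is bounded and some $\theta$ satisfies all the inequalities strictly.
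\end{assumption}

Ties, redundant constraints and changes in the set of binding constraints are all permitted. For a direction $q$ and $\mu\in\K$, take the first basis, in a fixed ordering, that is primal and dual feasible for the program $h(q,\mu)$. It gives a maximizing vertex $\theta^*$ and a multiplier $y\ge0$ with $A(\mu)'y=q$ and $y'b(\mu)=h(q,\mu)$. Holding $y$ and $\theta^*$ fixed, set
\begin{align}
J(q,\mu)&:=\nabla_\mu\,y'\{b(\mu)-A(\mu)\theta^*\},\nonumber\\
\rho_\lambda(q,\mu)&:=\max_{\delta:\ \mu+\delta\in\K}\big\{h(q,\mu+\delta)-h(q,\mu)-J(q,\mu)'\delta-\lambda\|\delta\|^2\big\}.\label{eq:penalty}
\end{align}
The vector $J$ gives the usual debiasing term. The penalty $\rho_\lambda\ge0$ pays for the part of the remainder that is not quadratic.

\begin{algorithm}[Confidence region]\label{alg}
Inputs: the first stage $\hm$, the error bound $\eps$, and $\tau\in(0,1/2)$.
\begin{enumerate}
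\item \emph{Scores.} For each direction $q$ and each $\lambda\ge1$, form
\begin{align*}
\psi_q(Z)&:=h(q,\hm(X))+J(q,\hm(X))'\{T-\hm(X)\},\\
f_{q,\lambda}(Z)&:=\psi_q(Z)+\rho_\lambda(q,\hm(X)).
\end{align*}
Let $B$ be the supremum of $|f_{q,\lambda}|$ over $q$, $\lambda$, $T$ and first-stage values in $\K$.
\item \emph{Critical value.} With independent random signs $\xi_1,\dots,\xi_N$, set
\[
\widehat c_\tau:=2\,\E_\xi\sup_{q,\lambda}\frac1N\sum_{i=1}^N\xi_if_{q,\lambda}(Z_i)+6B\sqrt{\frac{\log(2/\tau)}{2N}}.
\]
\item \emph{Region.} Report $\widehat C:=\{\theta:q'\theta\le\widehat u(q)\text{ for all directions }q\}$, where
\[
\widehat u(q):=\inf_{\lambda\ge1}\{\E_Nf_{q,\lambda}+\lambda\eps^2\}+\widehat c_\tau.
\]
\end{enumerate}
\end{algorithm}

If the first stage violates its error bound with probability $\phi$, coverage falls by at most $\phi$. For a first stage with error $o_P(N^{-1/4})$, one may take $\eps=N^{-1/4}$. To cross-fit with $K$ folds, compute a region at level $1-\tau/K$ on each fold and intersect.

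\section{Examples}\label{sec:examples}

\subsection{Wage distribution under selection into employment}\label{ex:cdf}

Let $W$ be the log wage and $D$ the employment indicator. Thresholds $w_1<\dots<w_S$ define $S+1$ wage bins. Let $\mu_k(x)$ be the conditional probability of working at a wage in bin $k$, and put $p=\sum_k\mu_k$ and $G_k=\mu_1+\dots+\mu_k$. The target is the population distribution function at the thresholds.

Under positive selection, the bin distribution of nonworkers is any distribution obtained from that of workers by moving mass downwards. Let $u_j:=(\mathbf 1\{j\le l\})_{l\le S}$ be the distribution function of a point mass in bin $j$. Then
\begin{equation}\label{eq:minkowski}
\Gamma(\mu)=(G_1,\dots,G_S)'+\sum_{k=1}^{S+1}\frac{(1-p)\mu_k}{p}\operatorname{conv}\{u_1,\dots,u_k\}.
\end{equation}
The data change the weights on these simplices and leave their orientation fixed.

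\subsection{Within-group wage inequality}\label{ex:within}

\citet{BGIM} measure inequality by an interquantile range within groups. With many groups, a natural target is the pair of conditional quantiles at levels $\alpha_1<\alpha_2$, averaged over $X$. The average within-group range is then $\theta_2-\theta_1$.

Write $G(w)=\Pr(D=1,W\le w\mid X=x)$ and $n=1-p$, and suppose $0<n<\min\{\alpha_1,\alpha_2-\alpha_1\}$. Within a group, positive selection restricts the two quantiles to
\begin{equation}\label{eq:within}
\alpha_j-n\le G(\theta_j)\le p\alpha_j\quad(j=1,2),\qquad G(\theta_2)-G(\theta_1)\le\alpha_2-\alpha_1.
\end{equation}
A small family suffices to show the difficulty. Let $W\in[0,1]$ and $G'(w)=\mu_1+\mu_2(2w-1)$ with $|\mu_2|<\mu_1$. Then $p=\mu_1$ and $T=(D,3D(2W-1))'$. Section~\ref{app:examples} shows that the convex hull $\Gamma(\mu)$ of \eqref{eq:within} is a quadrilateral. Three of its edges are parallel to the axes. The slope of the fourth depends on the skewness of workers' wages.

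\subsection{Wage gaps with an interval-censored outcome}\label{ex:interval}

Now let $D$ be a vector of dummies for a treatment with $d+1$ categories. Its values are $d_0=0$ and the coordinate vectors $d_1,\dots,d_d$. The log wage is known only to lie in $[W_L,W_L+1]$, where $W_L$ has finite support. Let $\mu(x)$ collect the cell probabilities of $(D,W_L)$, and put $\eta=\E[D\mid X]$, $\eta_0=1-\sum_{j\ge1}\eta_j$ and $\Sigma(\eta)=\operatorname{diag}(\eta)-\eta\eta'$. The conditional covariance of $D$ and $W$ ranges over
\begin{equation}\label{eq:zonotope}
\Gamma(\mu)=\operatorname{Cov}_\mu(D,W_L)+\sum_{j=0}^d\big[0,\ \eta_j(d_j-\eta)\big],
\end{equation}
a sum of segments. The identified set for the partially linear projection coefficient is $\{\E\,\Sigma(\eta(X))\}^{-1}\Theta_I(P)$. The matrix is non-singular and can be estimated at rate $N^{-1/2}+\eps^2$, so the two sets are equally hard to estimate up to that order.

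\section{Formal results}\label{sec:results}

\subsection{Which sets can be debiased}

\begin{assumption}[Finitely many regimes]\label{ass:regimes}
$\Gamma$ is continuous in Hausdorff distance. There are finitely many connected open sets, whose union is dense in $U$, on each of which the number of vertices of $\Gamma(\mu)$ is constant.
\end{assumption}

No differentiability is assumed. By cell decomposition, the assumption holds for every continuous $\Gamma$ with a semialgebraic graph. A function $f$ is \emph{locally semiconcave} if, on each compact convex subset of $U$, $f(\mu)-C\|\mu\|^2$ is concave for some $C$.

\begin{theorem}[Characterization]\label{thm:char}
Suppose Assumption~\ref{ass:regimes} holds.
\begin{enumerate}
\item[(1)] The model is second-order coverable if and only if $\Gamma(\mu)=\{\theta:A\theta\le b(\mu)\}$ for a constant matrix $A$ and a function $b$ with locally semiconcave coordinates. In that case $A$ and $b$ can be chosen so that \eqref{eq:integrated} also holds.
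\item[(2)] The model is second-order estimable if and only if \eqref{eq:integrated} holds for a constant matrix $A$ and a function $b$ with a locally Lipschitz derivative.
\end{enumerate}
\end{theorem}

In case (2), the moments $A\theta-b(\mu(X))-\nabla b(\mu(X))\{T-\mu(X)\}$ are Neyman-orthogonal and define the sharp set. The proof constructs them from $\Gamma$. The matrix may need more rows than a description of any single $\Gamma(\mu)$ does.

Suppose in particular that $A$ is known and $b$ is affine, as in many linear-programming bounds. Such a model is always coverable, and each $h(q,\cdot)$ is piecewise affine. The proof of (2) shows that estimability makes $h(q,\cdot)$ continuously differentiable, hence affine. The model is therefore second-order estimable exactly when $\Theta_I(P)=\Gamma(\E\,\mu(X))$ for all $P$, that is, when the controls never tighten the bounds.

\subsection{The shape of the set determines the rate}

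The lower bounds use a non-degeneracy condition.

\begin{assumption}[Smooth vertices]\label{ass:vertices}
The vertices of $\Gamma(\mu)$ are distinct points $v_1(\mu),\dots,v_M(\mu)$, each twice continuously differentiable on $U$. The first stage takes values in a compact subset $\K_0$ of the interior of $\K$.
\end{assumption}

We identify an edge with the difference $e=v_i-v_j$ of its endpoints. A direction $q$ is \emph{$\kappa$-tilting}, for $\kappa>0$, if for every $\mu\in\K_0$ and every edge $e$ of $\Gamma(\mu)$,
\[
|q'e(\mu)|\le\kappa\quad\Longrightarrow\quad\|\nabla_\mu\,q'e(\mu)\|\ge\kappa.
\]
That is, when an edge is nearly level in direction $q$, a change in $\mu$ can tip it either way. This is a property of the model. It does not limit how often near-ties occur.

\begin{theorem}[Coverage and optimal rate]\label{thm:rate}
Suppose Assumption~\ref{ass:lp} holds and $\eps\in(0,1]$. Let $\widehat u$ and $\widehat C$ be given by Algorithm~\ref{alg}. The constants $c,C>0$ below depend only on the model, $\K$, $\K_0$, $\kappa$ and $\tau$.
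\begin{enumerate}
\item[(1)] $\widehat C$ is honest at level $1-\tau$ for every $N$.
\item[(2)] At $P=P_*$, with probability at least $1-2\tau$,
\begin{equation}\label{eq:size}
0\le\widehat u(q)-\sigma_P(q)\le C\{N^{-1/2}+\eps^2+r_q(\eps)\}\qquad\text{for all directions }q,
\end{equation}
and hence $d_H(\widehat C,\Theta_I(P))\le C\{N^{-1/2}+\eps^2+r(\eps)\}$. If $A$ is constant, the terms $r_q$ and $r$ can be dropped. Under Assumption~\ref{ass:vertices}, these bounds hold at every $P\in\PP(\eps)$.
\item[(3)] Under Assumption~\ref{ass:vertices}, if $q$ is $\kappa$-tilting and $r_q(\eps)\ge C\eps^2$, then $c\,r_q(\eps)$ is a barrier in direction $q$.
\item[(4)] If $d\ge2$, then $c\,\eps^{4/3}\le r(\eps)\le C\eps$. If in addition Assumption~\ref{ass:vertices} holds and every direction is $\kappa$-tilting, then $c\,r(\eps)$ is a barrier in some direction for all $\eps\le c$.
\end{enumerate}
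\end{theorem}

Under all the conditions of (4), the minimax Hausdorff rate is $r(\eps)$ whenever $r(\eps)\ge N^{-1/2}$. For $\eps_N\to0$, the parametric rate is attainable if and only if $r(\eps_N)=O(N^{-1/2})$. The table translates this into a requirement on the first stage.

\begin{center}
\begin{tabular}{llll}
\hline
Shape of $\Theta_*$ & $\omega(s)$ & $r(\eps)$ & Largest order of $\eps$ for rate $N^{-1/2}$\\
\hline
Round & $s^{1/2}$ & $\eps^{4/3}$ & $N^{-3/8}$\\
Flat to order $\gamma>2$ & $s^{1/\gamma}$ & $\eps^{2\gamma/(2\gamma-1)}$ & $N^{-1/2+1/(4\gamma)}$\\
Has a flat face & $1$ & $\eps$ & $N^{-1/2}$\\
\hline
\end{tabular}
\end{center}

Algorithm~\ref{alg} attains each of these rates without being told the shape.

\subsection{One turning edge}

Call $\mu$ a \emph{turning point} if $e/\|e\|$ has a non-zero derivative at $\mu$ for some edge $e$ of $\Gamma(\mu)$.

\begin{theorem}[A gap in the attainable rates]\label{thm:gap}
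Suppose Assumptions~\ref{ass:lp} and~\ref{ass:vertices} hold.
\begin{enumerate}
\item[(1)] If $U$ contains no turning point, the model is second-order estimable.
\item[(2)] If $\hm(X)$ is a turning point with positive probability, then $c\,\eps^{4/3}$ is a barrier in some direction for all small $\eps$. If $\hm$ is also constant, so is $c\,\eps$. Here $c>0$ may depend on the law of $\hm(X)$.
\item[(3)] Let $X$ be uniform on $[0,1]^k$, and let $\mu_0\in\K_0$ be a turning point. Suppose that $Q_\mu$ has a square-integrable density with respect to $Q_{\mu_0}$ for $\mu$ near $\mu_0$. Let $\mu(\cdot)$ range over the $\K$-valued functions in a H\"older ball of any exponent $\beta>0$ centred at the constant $\mu_0$. Then, for some $c>0$ and all large $N$, every estimator has
\[
\sup_PP\big(d_H(\widehat\Theta,\Theta_I(P))\ge cN^{-2\beta/(4\beta+k)}\big)\ge1/4.
\]
\item[(4)] With or without turning points, $\E_P\int|\E_N\psi_q-\sigma_P(q)|\,dq\le C(N^{-1/2}+\eps^2)$ for all $P\in\PP(\eps)$, where $dq$ is the uniform distribution on directions.
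\end{enumerate}
\end{theorem}

Part (2) holds for every law of $\hm(X)$ that puts mass on turning points, so no margin condition on that law can restore the rate $\eps^2$. By part (3), no finite amount of smoothness restores the uniform rate $N^{-1/2}$ either. Part (4) locates the difficulty. Debiasing works on average over directions, but covering the set requires it to work in the worst one.

\subsection{Results for the examples}

\begin{corollary}[Wage bounds]\label{cor}
Let the first stage take values in a compact subset of the interior of $\K$, and let $\eps$ be small.
\begin{enumerate}
\item[(1)] In Section~\ref{ex:cdf}, the $3S-1$ integrated inequalities of \citet{KS} are sharp, and the model is second-order estimable.
\item[(2)] In Section~\ref{ex:within}, every first stage has a barrier of order $\eps^{4/3}$. For the upper bound on the average within-group range, the minimax rate is $r_q(\eps)$ with $q=(-1,1)'/\sqrt2$, up to terms of order $N^{-1/2}+\eps^2$.
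\item[(3)] In Section~\ref{ex:interval}, the model is second-order estimable if $d=1$. If $d\ge2$, all the conditions of Theorem~\ref{thm:rate} hold. Then $r(\eps)\asymp\eps^{4/3}$ if $\widehat\eta(X)$ has a bounded density, and $r(\eps)\asymp\eps$ if $\widehat\eta$ is constant.
\item[(4)] In Section~\ref{ex:interval} with $d\ge2$, let $\widehat\eta(X)$ be a $C^{d-1}$ function of a scalar index whose density is bounded away from zero on an interval. Then there is a barrier of order $\eps^{2d/(2d-1)}$. A barrier of order $\eps^{d/(d-1)}$ remains if $\|\mu(x)-\hm(x)\|\le\eps$ is known to hold at every $x$.
\end{enumerate}
\end{corollary}

Part (4) covers fitted ordered-choice models. A single index makes the first stage easier to estimate, but it also flattens the identified set. With four or more categories, even a uniform error bound then fails to deliver the rate $\eps^2$.

\section{Conclusion}

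For averages of conditional polytopes, the usual debiasing rate requires inequalities whose slopes are known. When the slopes are estimated, valid inference remains possible without a margin condition. With smooth vertices and tilting edges, its optimal rate can be read from the caps of the identified set.

The analysis has limits. The upper bounds assume a finite-dimensional conditional law and a known error bound, and their constants are not optimized. The matching lower bound needs the two conditions just named. Without them, \eqref{eq:size} can be loose, as the case of a constant matrix shows. Exact rates for unrestricted continuous outcomes remain open.

\appendix
\section{Proofs}

Constants $c$ and $C$ may change from line to line. Let $R$ bound $\|\theta\|$ over $\theta\in\Gamma(\mu)$ and $\mu\in\K$.

\subsection{Auxiliary statements}

\begin{lemma}[Hidden perturbations]\label{lem:hidden}
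Let $\Gamma$ be continuous, and let $\delta(\cdot)$ satisfy $\hm\pm\delta\in\K$ and $\E\|\delta(X)\|^2\le\eps^2$. Put
\[
\Delta:=\E\big[\tfrac12h(q,\hm+\delta)+\tfrac12h(q,\hm-\delta)-h(q,\hm)\big].
\]
If $\Delta\ne0$, Definition~\ref{def:barrier}(a) holds with $r=|\Delta|/3$. If $\Delta>0$, then $\Delta/3$ is a barrier.
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose Assumption~\ref{ass:regimes} holds and $h(q,\cdot)$ is locally semiconcave for every $q$. Then there are vectors $a_1,\dots,a_L$ such that, for every $P$,
\[
\Theta_I(P)=\{\theta:\ a_l'\theta\le\E\,h(a_l,\mu(X)),\ l=1,\dots,L\}.
\]
\end{lemma}

\begin{lemma}[One-sided expansion]\label{lem:expand}
Under Assumption~\ref{ass:lp}, $\Gamma$ is Lipschitz on $\K$ and $J$ is bounded. There is $C_1\ge1$ such that, for all directions $q$ and all $\mu,\mu+\delta\in\K$,
\begin{equation}\label{eq:expand}
h(q,\mu+\delta)-h(q,\mu)-J(q,\mu)'\delta\le C_1\|\delta\|^2+C_1\|\delta\|\,\omega_q(\|\delta\|;\Gamma(\mu)).
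\end{equation}
The last term can be dropped if $A$ is constant. Under Assumption~\ref{ass:vertices}, $J(q,\mu)=\nabla_\mu\,q'v_i(\mu)$ for the selected vertex $v_i(\mu)=\theta^*$, and the left side of \eqref{eq:expand} is at least $-C\|\delta\|^2$.
\end{lemma}

\begin{lemma}[Caps]\label{lem:caps}
Suppose Assumption~\ref{ass:lp} holds.
\begin{enumerate}
\item[(a)] For every bounded measurable $t(\cdot)\ge0$,
\[
\E\,\omega_q\big(t(X);\Gamma(\hm(X))\big)\le d\,\omega_q(\E\,t(X);\Theta_*).
\]
\item[(b)] Under Assumption~\ref{ass:vertices}, let $g_q(\mu)$ be the difference between the two largest of the numbers $q'v_i(\mu)$. It equals $|q'e|$ for an edge $e$ at a maximizing vertex. For all $s,t>0$,
\[
\omega_q(s;\Theta_*)\le4R\big\{\Pr(g_q(\hm(X))\le t)+s/t\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Near-ties]\label{lem:ties}
Suppose Assumption~\ref{ass:vertices} holds, and fix $\kappa>0$. There are $c>0$ and $t_0\in(0,\kappa]$ with the following property. Let $0<t\le t_0$. Suppose that for every $x$ in a set of probability at least $a>0$ there are $i,j$ such that, at $\hm(x)$,
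\[
q'v_i=h(q,\hm(x)),\qquad q'(v_i-v_j)\le t,\qquad\|\nabla q'(v_j-v_i)\|\ge\kappa.
\]
Then $c\min\{ta,\eps^2/t\}$ is a barrier in direction $q$. This remains true if $\PP(\eps)$ is restricted by $\sup_x\|\mu(x)-\hm(x)\|\le4t/\kappa$.
\end{lemma}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Partition the range of $X$ into $n$ cells of equal probability and give the cells independent random signs. Let $\xi(x)$ be the sign at $x$, and let $P_\xi\in\PP(\eps)$ have $\mu=\hm+\xi\delta$. Suppose $X_1,\dots,X_N$ fall in distinct cells. After averaging over the signs, the $Y_i$ are then conditionally independent with laws $\frac12Q_{\hm+\delta}+\frac12Q_{\hm-\delta}=Q_{\hm}$, evaluated at $X_i$. So the mixture of the $P_\xi^N$ is within $N^2/n$ of $P_*^N$ in total variation.

Over the signs, $\sigma_{P_\xi}(q)$ has mean $\sigma_*(q)+\Delta$ and variance at most $R^2/n$. It is therefore within $|\Delta|/3$ of its mean with probability $1-o(1)$ as $n\to\infty$. For such $\xi$, the event $F=\{|\widehat\sigma-\sigma_*(q)|<|\Delta|/3\}$ implies an error of at least $|\Delta|/3$ under $P_\xi$. If $\bar p$ is the supremum in Definition~\ref{def:barrier}(a), then $1-\bar p\le P_*(F)\le\bar p+o(1)$. Hence $\bar p\ge1/2$.

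If $\Delta>0$, then for the same $\xi$ a region that covers $\Theta_I(P_\xi)$ has $\sup_{\widehat C}q'\theta\ge\sigma_*(q)+\Delta/3$. This event has probability at least $1-\tau-o(1)$ under the mixture, and so under $P_*$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
The normal cone of a vertex is the set of $q\in\R^d$ for which that vertex is a maximizer. We first show that these cones are constant within a regime. Fix $\mu_0$ in a regime, with vertices $v_1,\dots,v_M$.

\medskip\noindent\emph{Step 1: the vertices are Lipschitz.} Choose a closed ball $B_i$ in the interior of the normal cone of $v_i$, and choose disjoint neighbourhoods of the vertices. By continuity, for $\mu$ near $\mu_0$, every maximizer over $\Gamma(\mu)$ of any $q\in B_i$ lies in the neighbourhood of $v_i$. Each neighbourhood thus contains a vertex of $\Gamma(\mu)$. There are only $M$ vertices, so it contains exactly one, $v_i(\mu)$. It follows that $h(q,\mu)=q'v_i(\mu)$ for all $q\in B_i$. The ball spans $\R^d$ and semiconcave functions are locally Lipschitz, so $v_i(\cdot)$ is Lipschitz near $\mu_0$.

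\medskip\noindent\emph{Step 2: the edges do not turn.} Let $e=v_i-v_j$ be an edge at $\mu_0$, and let $q_0$ be maximized exactly on that edge. There are open balls $V\ni q_0$ and $O\ni\mu_0$ with
\[
h(q,\mu)=\max\{q'v_i(\mu),q'v_j(\mu)\}\qquad\text{on }V\times O.
\]
Shrink $O$ so that $V$ meets $e(\mu)^\perp$ for every $\mu\in O$. By Rademacher's theorem, $v_i$ and $v_j$ are differentiable at almost every $\mu\in O$. At such a point, for $q\in V\cap e(\mu)^\perp$ and $w\in\R^m$,
\begin{equation}\label{eq:kink}
h(q,\mu+tw)+h(q,\mu-tw)-2h(q,\mu)=|t|\,|q'\nabla e(\mu)w|+o(|t|).
\end{equation}
Semiconcavity bounds the left side by $Ct^2$, so $q'\nabla e(\mu)w=0$. The set $V\cap e(\mu)^\perp$ spans $e(\mu)^\perp$, so $\nabla e(\mu)w$ is parallel to $e(\mu)$. The locally Lipschitz map $e/\|e\|$ thus has zero derivative almost everywhere, and it is constant on $O$.

\medskip\noindent\emph{Step 3: the normal cones are constant.} The normal cone of $v_i(\mu_0)$ is defined by $q'(v_i-v_j)(\mu_0)\ge0$ for its neighbours $j$. By Step~2, for $\mu$ near $\mu_0$ it contains the normal cone of $v_i(\mu)$. An interior point of the $i$th cone at $\mu_0$ lies in no other cone at $\mu_0$. It therefore lies in no other cone at $\mu$, and must lie in the $i$th. Taking closures gives equality of the two cones. By connectedness, the collection of cones is constant on the regime.

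\medskip\noindent\emph{Step 4: integration.} Take the common refinement of these finitely many collections and the coordinate orthants. This gives finitely many pointed polyhedral cones that cover $\R^d$. Let $a_1,\dots,a_L$ generate their extreme rays. The function $h(\cdot,\mu)$ is linear on each cone for $\mu$ in a dense set, and by continuity for every $\mu$. Hence $\sigma_P$ is linear on each cone. The inequalities $a_l'\theta\le\sigma_P(a_l)$ then imply $q'\theta\le\sigma_P(q)$ for every $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
The sets $\Gamma(\mu)$, $\mu\in\K$, are uniformly bounded, since otherwise one of them would have a recession direction. By compactness there is $\gamma>0$ such that each $\mu\in\K$ has a point $\theta^\circ$ with slack at least $\gamma$ in every inequality. A point of $\Gamma(\mu+\delta)$ violates the inequalities at $\mu$ by at most $C\|\delta\|$. Moving it a fraction $\min\{1,C\|\delta\|/\gamma\}$ of the way to $\theta^\circ$ makes it feasible, so $\Gamma$ is Lipschitz. Moreover,
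\[
\gamma\|y\|_1\le y'\{b(\mu)-A(\mu)\theta^\circ\}=h(q,\mu)-q'\theta^\circ\le2R,
\]
so $y$ and $J$ are bounded.

Let $\theta$ attain $h(q,\mu+\delta)$, and put $H=A(\mu+\delta)-A(\mu)$. Since $q=A(\mu)'y$ and $y\ge0$,
\[
h(q,\mu+\delta)=y'A(\mu+\delta)\theta-y'H\theta\le\big\{y'b(\mu+\delta)-y'H\theta^*\big\}-y'H(\theta-\theta^*).
\]
By Taylor's theorem, the term in braces is at most $h(q,\mu)+J'\delta+C\|\delta\|^2$. The last term is at most $C\|\delta\|\,\|\theta-\theta^*\|$, and it is zero if $A$ is constant. Because $\Gamma$ is Lipschitz, some $\tilde\theta\in\Gamma(\mu)$ has $\|\tilde\theta-\theta\|\le C\|\delta\|$ and $q'\tilde\theta\ge h(q,\mu)-C\|\delta\|$. Both $\tilde\theta$ and $\theta^*$ lie in the cap of depth $C\|\delta\|$, so
\[
\|\theta-\theta^*\|\le C\|\delta\|+C\,\omega_q(\|\delta\|;\Gamma(\mu)).
\]
This proves \eqref{eq:expand}.

Under Assumption~\ref{ass:vertices}, the function $y'\{b(\cdot)-A(\cdot)v_i(\cdot)\}$ is non-negative on $U$ and zero at $\mu$. Its gradient $J-\nabla q'v_i(\mu)$ therefore vanishes. The lower bound follows from $h(q,\mu+\delta)\ge q'v_i(\mu+\delta)$ and Taylor's theorem.
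\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
(a) Select measurably two points $\theta_1(x),\theta_2(x)$ that attain the diameter of the conditional cap of depth $t(x)$. Fix a coordinate $k$, and swap the points wherever $\theta_{1k}(x)<\theta_{2k}(x)$. The means of the two resulting selections lie in the cap of $\Theta_*$ of depth $\E\,t(X)$. Their $k$th coordinates differ by $\E|\theta_{1k}-\theta_{2k}|$, which is thus at most $\omega_q(\E\,t(X);\Theta_*)$. Sum over $k$.

(b) If the maximizer is not unique, the optimal face contains an edge and $g_q=0$. Otherwise a second-best vertex has a strictly better neighbour, which can only be the maximizer. This proves the first claim.

For the second, let $v^*(x)$ be a maximizing vertex. Any $\theta(x)\in\Gamma(\hm(x))$ is a convex combination that puts some weight $u$ on the other vertices. Then $\|\theta(x)-v^*(x)\|\le2Ru$ and $q'\{v^*(x)-\theta(x)\}\ge ug_q$. Hence
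\[
\|\theta(x)-v^*(x)\|\le2R\big[\mathbf 1\{g_q\le t\}+q'\{v^*(x)-\theta(x)\}/t\big].
\]
Taking expectations, every point of the cap of $\Theta_*$ of depth $s$ is within $2R\{\Pr(g_q\le t)+s/t\}$ of $\E\,v^*(X)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Pass to a subset of probability $a'=\min\{a,\kappa^2\eps^2/(16t^2)\}$. On it, let $\delta(x)$ have length $4t/\kappa$ and point along $\nabla q'(v_j-v_i)$. Elsewhere let $\delta=0$. Then $\E\|\delta\|^2\le\eps^2$, and $\hm\pm\delta\in\K$ if $t_0$ is small. On the subset, for small $t_0$,
\begin{align*}
h(q,\hm+\delta)+h(q,\hm-\delta)-2h(q,\hm)&\ge q'v_j(\hm+\delta)+q'v_i(\hm-\delta)-2q'v_i(\hm)\\
&\ge-t+4t-Ct^2/\kappa^2\ \ge\ 2t.
\end{align*}
Apply Lemma~\ref{lem:hidden} with $\Delta\ge ta'$. Its proof uses only $P_*$ and distributions with $\mu=\hm+\xi\delta$, which gives the last claim.
\end{proof}

\subsection{Proofs of the main results}

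\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Necessity.} Take a constant first stage $\mu$, a constant $\delta\ne0$ with $\mu\pm\delta\in\K$, and $\eps=\|\delta\|$. If the model is coverable, Lemma~\ref{lem:hidden} gives $\Delta/3\le C(N^{-1/2}+\|\delta\|^2)$ for every $N$. Thus
\[
h(q,\mu+\delta)+h(q,\mu-\delta)-2h(q,\mu)\le6C\|\delta\|^2.
\]
A continuous midpoint-concave function is concave, so $h(q,\cdot)-3C\|\cdot\|^2$ is concave on $\K$. Lemma~\ref{lem:rigid} gives \eqref{eq:integrated} with $b_l=h(a_l,\cdot)$. Taking $\mu(\cdot)$ constant gives the stated form of $\Gamma$.

If the model is estimable, the same argument bounds $|\Delta|$. Then Lemma~\ref{lem:rigid} again applies, and both $h(q,\cdot)$ and $-h(q,\cdot)$ are locally semiconcave. A function with this property has a locally Lipschitz derivative \citep[Corollary~3.3.8]{CS}.

\medskip\noindent\emph{Sufficiency.} We use Hoffman's bound: if $\{\theta:A\theta\le\beta\}$ is non-empty, the distance of any $\theta$ from it is at most $C_A\|(A\theta-\beta)_+\|$, with $C_A$ depending only on $A$ \citep{Hoffman}.

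In (1), linear programming duality expresses $h(q,\cdot)$ as a minimum of finitely many non-negative combinations of the $b_l$. It is therefore locally semiconcave. By Lemma~\ref{lem:rigid}, we may replace $A$ and $b$ so that \eqref{eq:integrated} holds with $b$ locally semiconcave. On $\K$ there is a bounded measurable matrix $\dot b$ of supergradients with
\[
b(\mu+\delta)\le b(\mu)+\dot b(\mu)\delta+C\|\delta\|^2\mathbf 1.
\]
Let $\widehat b=\E_N[b(\hm)+\dot b(\hm)(T-\hm)]$. Its variance is $O(1/N)$. Its mean is at least $\E\,b(\mu(X))-C\eps^2\mathbf 1$, and equals $\E\,b(\mu(X))$ at $P_*$. By Chebyshev's inequality and Hoffman's bound, the region $\{\theta:A\theta\le\widehat b+C'(N^{-1/2}+\eps^2)\mathbf 1\}$ satisfies Definition~\ref{def:second} for large $C'$.

In (2), take $\dot b=\nabla b$. The bias of $\widehat b$ is now $O(\eps^2)$ in absolute value. Report $\{\theta:A\theta\le\widehat b+\zeta\mathbf 1\}$, where $\zeta\ge0$ is the smallest number that makes this set non-empty. Since $\zeta\le\|\widehat b-\E\,b(\mu(X))\|_\infty$, Hoffman's bound applied to both systems gives the rate.
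\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: sampling error.} Consider a class with values in $[-B,B]$. With probability at least $1-\tau$, $\sup_f(\E f-\E_Nf)$ is at most twice the empirical Rademacher average plus $6B\sqrt{\log(2/\tau)/(2N)}$ \citep[Theorem~3.3]{MRT}. Thus each of the events
\[
F_1=\Big\{\sup_{q,\lambda}(\E-\E_N)f_{q,\lambda}\le\widehat c_\tau\Big\},\qquad F_2=\Big\{\sup_{q,\lambda}(\E_N-\E)f_{q,\lambda}\le\widehat c_\tau\Big\}
\]
has probability at least $1-\tau$.

We show that $\widehat c_\tau\le CN^{-1/2}$. For a fixed basis, $y$ and $J$ are linear in $q$, with coefficients that are fixed functions of $x$. The selected basis is determined by fixed sets of $x$ and by the signs of finitely many such linear forms. Each coordinate of $x\mapsto J(q,\hm(x))$ therefore ranges over a bounded VC-subgraph class, with an index that depends only on the size of $A$. Its $L^2$ covering numbers are polynomial, uniformly over measures \citep[Lemmas~2.6.15 and~2.6.17 and Theorem~2.6.7]{VW}.

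For fixed $\lambda$, both $\psi_q$ and $\rho_\lambda$ are Lipschitz functions of the pair $(q,J)$, uniformly in $\lambda$. The left side of \eqref{eq:expand} is at most $C\|\delta\|$, so a maximizer in \eqref{eq:penalty} has $\|\delta\|\le C/\lambda$. The convex function $\lambda\mapsto\rho_\lambda$ thus has slope in $[-C^2/\lambda^2,0]$, and so it is Lipschitz in $1/\lambda\in(0,1]$. The class $\{f_{q,\lambda}\}$ is therefore bounded with polynomial covering numbers. Dudley's entropy bound gives the claim.

\medskip\noindent\emph{Step 2: coverage.} Let $P\in\PP(\eps)$ and $\delta=\mu-\hm$. By \eqref{eq:penalty},
\[
\E_Pf_{q,\lambda}=\E\big[h(q,\hm)+J'\delta+\rho_\lambda\big]\ge\sigma_P(q)-\lambda\eps^2.
\]
On $F_1$, therefore, $\widehat u\ge\sigma_P$. This proves (1).

\medskip\noindent\emph{Step 3: the penalty.} Fix $q$ and write $\omega(\cdot)=\omega_q(\cdot\,;\Theta_*)$ and $\omega_x(\cdot)=\omega_q(\cdot\,;\Gamma(\hm(x)))$. Put
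\[
s=r_q(\eps)+\eps^2,\qquad\ell=\max\{1,2d\,\omega(s)/s\},\qquad\lambda=2C_1\ell,
\]
and let $t(x)=\sup\{u\ge0:\omega_x(u)\ge\ell u\}$. Monotonicity gives $\omega_x(t(x))\ge\ell\,t(x)$. By \eqref{eq:expand},
\[
\rho_\lambda(q,\hm(x))\le C_1\sup_{u\ge0}u\{\omega_x(u)-\ell u\}\le2RC_1t(x),
\]
because the expression in braces is negative for $u>t(x)$ and never exceeds $2R$.

Let $\bar t=\E\,t(X)$. Lemma~\ref{lem:caps}(a) gives $\ell\bar t\le d\,\omega(\bar t)$. If $\bar t>s$, then $d\,\omega(\bar t)\le d\,\bar t\,\omega(s)/s\le\ell\bar t/2$, a contradiction. So $\bar t\le s$. Also $s>r_q(\eps)$ implies $\eps^2\omega(s)<s^2$, so $\ell\eps^2\le2ds$. Hence
\begin{equation}\label{eq:allowance}
\E\rho_\lambda(q,\hm(X))+\lambda\eps^2\le C\{r_q(\eps)+\eps^2\}.
\end{equation}
If $A$ is constant, take $\lambda=C_1$ instead, for which $\rho_\lambda=0$.

\medskip\noindent\emph{Step 4: size.} On $F_2$, \eqref{eq:allowance} gives $\widehat u(q)\le\E_P\psi_q+C\{r_q(\eps)+\eps^2\}+2\widehat c_\tau$ for all $q$. At $P_*$ we have $\E\psi_q=\sigma_*(q)$. Under Assumption~\ref{ass:vertices}, Lemma~\ref{lem:expand} gives $\E_P\psi_q\le\sigma_P(q)+C\eps^2$ throughout $\PP(\eps)$. This proves \eqref{eq:size} on $F_1\cap F_2$. The support function of $\widehat C$ then lies between $\sigma_P$ and $\widehat u$, which gives the Hausdorff bound in (2).

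\medskip\noindent\emph{Step 5: the lower bound.} Let $s=r_q(\eps)/2$, so that $\omega_q(s;\Theta_*)\ge s^2/\eps^2$. Put $t=8R\eps^2/s$. Lemma~\ref{lem:caps}(b) gives
\[
\Pr(g_q(\hm(X))\le t)\ge\frac{s^2}{4R\eps^2}-\frac st=\frac st.
\]
If $r_q(\eps)\ge16R\eps^2/t_0$, then $t\le t_0\le\kappa$. The gap $g_q$ is attained along an edge and $q$ is $\kappa$-tilting, so Lemma~\ref{lem:ties} applies with $a=s/t$. The resulting barrier is $c\min\{s,s/(8R)\}$. This proves (3).

\medskip\noindent\emph{Step 6: the range of $r(\eps)$.} Since $\omega_q\le2R$, we have $r(\eps)\le\eps\sqrt{2R}$. By uniform strict feasibility, $\Theta_*$ has width at least some $w_0>0$ in every direction. For an even $n$, take equally spaced directions $q_1,\dots,q_n$ in a plane, with maximizers $\theta_1,\dots,\theta_n$ over $\Theta_*$. Maximizers of opposite directions are at least $w_0$ apart. So some consecutive pair has $w:=\|\theta_k-\theta_{k+1}\|\ge w_0/n$. For that pair,
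\[
q_k'(\theta_k-\theta_{k+1})\le(q_k-q_{k+1})'(\theta_k-\theta_{k+1})\le2\pi w/n.
\]
Thus $\omega_{q_k}(2\pi w/n;\Theta_*)\ge w$. Since $\omega_{q_k}(s;\Theta_*)/s$ is non-increasing, $\omega_{q_k}(2\pi w_0/n^2;\Theta_*)\ge w_0/n$. Take the least even $n$ with $n^3\ge4\pi^2w_0/\eps^2$. Then \eqref{eq:rq} gives $r(\eps)\ge2\pi w_0/n^2\ge c\,\eps^{4/3}$. For small $\eps$, part (3) therefore applies to a direction with $r_q(\eps)\ge r(\eps)/2$. This proves (4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Under Assumption~\ref{ass:vertices}, an edge at $\mu_0$ remains an edge for nearby $\mu$.

(1) Without turning points, edge directions are locally constant. Step~3 in the proof of Lemma~\ref{lem:rigid} shows that the normal cone of each $v_i$ is constant on $U$. So $h(q,\cdot)=q'v_i(\cdot)$ for an index $i$ that depends only on $q$, and this function is twice continuously differentiable. Apply Lemma~\ref{lem:rigid} and Theorem~\ref{thm:char}(2).

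(2) Some turning point $\mu_0$ lies in the support of $\hm(X)$. Let $e$ be an edge that turns there. The vectors maximized exactly on this edge form a non-empty relatively open subset of $e(\mu_0)^\perp$. Those with $\nabla q'e(\mu_0)=0$ lie in a proper subspace of $e(\mu_0)^\perp$. So some direction $q_0$ is maximized exactly on the edge and has $\nabla q_0'e(\mu_0)\ne0$. If $\hm\equiv\mu_0$, apply Lemma~\ref{lem:ties} with $q=q_0$, $a=1$ and $t=\eps$.

In general, let $q_u$ be the direction of $q_0+u\,e(\mu_0)$. Choose small $u_0,\kappa>0$, and then a small ball $O\ni\mu_0$. For $|u|\le u_0$ and $\mu\in O$, an endpoint of $e$ maximizes $q_u$, and $\|\nabla q_u'e(\mu)\|\ge\kappa$. In addition, $q_u'e(\mu)$ vanishes at
\[
u(\mu):=-\frac{q_0'e(\mu)}{e(\mu_0)'e(\mu)}\in[-u_0,u_0],
\]
and $|q_u'e(\mu)|\le C|u-u(\mu)|$. Cover $[-u_0,u_0]$ by $O(1/t)$ intervals of length at most $t/C$. Since $\Pr(\hm(X)\in O)>0$, one of them contains a point $u$ with
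\[
\Pr\big(\hm(X)\in O,\ |q_u'e(\hm(X))|\le t\big)\ge ct.
\]
Apply Lemma~\ref{lem:ties} with $a=ct$ and $t=\eps^{2/3}$.

(3) Take $q_0$ as above and $w$ with $q_0'\nabla e(\mu_0)w\ne0$. Divide the cube into $n=\ell^{-k}$ cubes of side $\ell\asymp N^{-2/(4\beta+k)}$. Let $\varphi_j$ be a fixed smooth non-negative bump, rescaled to have support inside cube $j$. For independent signs $\xi_j$, put
\[
\mu_\xi(x)=\mu_0+c_0\ell^\beta\sum_j\xi_j\varphi_j(x)\,w.
\]
For small $c_0$ these functions lie in the H\"older ball. Since $Q_\mu$ is affine, the likelihood ratios of one observation under $\xi$ and $\xi'$, relative to $\mu\equiv\mu_0$, have inner product $1+a\sum_j\xi_j\xi_j'$ with $0\le a\le Cc_0^2\ell^{2\beta+k}$. The likelihood ratio of the $N$-sample mixture thus has second moment at most
\[
\cosh(Na)^n\le\exp(nN^2a^2/2)\le\exp(Cc_0^4).
\]
For small $c_0$ the total variation distance is below $1/4$. By \eqref{eq:kink}, the mean of $\sigma_{P_\xi}(q_0)$ exceeds $h(q_0,\mu_0)$ by at least $c\ell^\beta$. Its standard deviation is $O(\ell^{\beta+k/2})$, so for large $N$ the excess is at least $c\ell^\beta/2$ with probability above $3/4$. The comparison in the proof of Lemma~\ref{lem:hidden}, at error $c\ell^\beta/4$, now gives $1-\bar p\le\bar p+1/2$.

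(4) Let $v_i$ be the vertex selected at $\hm(x)$, and let $v_j$ be a maximizer at $\mu(x)=\hm(x)+\delta$. Then $0\le q'(v_j-v_i)(\mu)\le C\|\delta\|$ and $|q'(v_j-v_i)(\hm)|\le C\|\delta\|$. Since $J=\nabla q'v_i$,
\[
|h(q,\mu)-h(q,\hm)-J'\delta|\le C\|\delta\|^2+C\|\delta\|\sum_{k\ne l}\mathbf 1\big\{|q'(v_k-v_l)(\hm)|\le C\|\delta\|\big\}.
\]
The vertices are uniformly separated on $\K$, so each indicator integrates over $q$ to at most $C\|\delta\|$. The integrated absolute bias is therefore at most $C\eps^2$. The variance is at most $C/N$ for each $q$.
\end{proof}

\subsection{Verification for the examples}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor}]
(1) Averaging \eqref{eq:minkowski} replaces $G$ and the weights by their expectations. The sum then consists of the distribution functions of all measures obtained by moving mass downwards from the measure with bin masses $\E[(1-p)\mu_k/p]$. These are the non-decreasing vectors whose $k$th entry lies between $\E[(1-p)G_k/p]$ and $\E[1-p]$. Hence $\Theta_I(P)$ is given by
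\[
\E[G_k/p]\le\theta_k\le\E[G_k+1-p]\quad(k\le S),\qquad\theta_k-\theta_{k-1}\ge\E\,\mu_k\quad(2\le k\le S).
\]
This is the system of \citet{KS}, and Theorem~\ref{thm:char}(2) applies.

(2) In the coordinates $(G(\theta_1),G(\theta_2))$, the set \eqref{eq:within} is the quadrilateral with vertices
\[
(c_1,c_2),\qquad(p\alpha_1,c_2),\qquad(p\alpha_1,\bar c_2),\qquad(\bar c_1,\bar c_2),
\]
where $c_j=\alpha_j-n$ and $\bar c_j=\alpha_j-n\alpha_2$. Three sides remain parallel to the axes in the original coordinates. For the fourth, direct calculation gives
\[
G'(G^{-1}(c))=(\mu_1-\mu_2)\sqrt{1+zc},\qquad z:=4\mu_2/(\mu_1-\mu_2)^2,\qquad\partial z/\partial\mu_2>0.
\]
At $G(\theta_1)=c$, that side has slope $[(1+zc)/\{1+z(c+\alpha_2-\alpha_1)\}]^{1/2}$, which is non-decreasing in $c$. It is a convex upper boundary, so the convex hull replaces it by its chord. Assumptions~\ref{ass:lp} and~\ref{ass:vertices} follow.

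The density is linear and $\bar c_1-c_1=\bar c_2-c_2$, so the chord has slope
\[
\frac{\sqrt{1+zc_1}+\sqrt{1+z\bar c_1}}{\sqrt{1+zc_2}+\sqrt{1+z\bar c_2}}.
\]
The function $\partial_z\log\sqrt{1+zc}=c/\{2(1+zc)\}$ is strictly increasing in $c$, and $c_1<\bar c_1<c_2<\bar c_2$. The slope thus has a strictly negative derivative in $\mu_2$. Every $\mu$ is a turning point, and Theorem~\ref{thm:gap}(2) applies.

For $q=(-1,1)'/\sqrt2$, the three axis-parallel edges have $q'e\ne0$, and the chord has $\nabla q'e\ne0$ wherever $q'e=0$. By compactness, $q$ is $\kappa$-tilting for some $\kappa>0$. The upper bound on the average range is $\sqrt2\,\sigma_P(q)$. Apply Theorem~\ref{thm:rate}(2)--(3).

(3) For $d=1$, \eqref{eq:zonotope} is the interval with the smooth endpoints $\operatorname{Cov}_\mu(D,W_L)\pm\eta(1-\eta)$, and Theorem~\ref{thm:char}(2) applies. For $d\ge2$, it is a smooth translate of the image, under the invertible matrix $\Sigma(\eta)$, of the fixed full-dimensional polytope $\{(y_j-y_0)_{1\le j\le d}:y\in[0,1]^{d+1}\}$. Assumptions~\ref{ass:lp} and~\ref{ass:vertices} follow. The segments in \eqref{eq:zonotope} are pairwise non-parallel, so the edges are $e=\pm\eta_j(d_j-\eta)$. Where $q'e=0$, its gradient in $\eta$ is $\mp\eta_jq\ne0$. By compactness, all directions are $\kappa$-tilting for a common $\kappa>0$.

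If $\widehat\eta(X)$ has a bounded density, then $\Pr(g_q\le t)\le Ct$ uniformly in $q$. Lemma~\ref{lem:caps}(b) with $t=\sqrt s$ gives $\omega_q(s;\Theta_*)\le C\sqrt s$, so $r(\eps)\le C\eps^{4/3}$. If $\widehat\eta$ is constant, $\Theta_*$ is a polytope. Then $\omega_q(0;\Theta_*)>0$ for some $q$, so $r(\eps)\ge c\,\eps$. Theorem~\ref{thm:rate}(4) supplies the opposite bounds.

(4) Write $\widehat\eta(X)=\chi(I)$, and fix an interior point $i_0$ of the interval. Choose $q$ orthogonal to the $d-1$ vectors $\chi(i_0),\chi^{(1)}(i_0),\dots,\chi^{(d-2)}(i_0)$. Taylor's theorem gives $\Pr(|q'\widehat\eta(X)|\le s)\ge cs^{1/(d-1)}$ for small $s$. On this event, the segment $j=0$ in \eqref{eq:zonotope} shows that $\omega_q(s;\Gamma(\hm(X)))\ge c$. Lemma~\ref{lem:caps}(b), applied to a single polytope, then gives $g_q\le Cs$. So Lemma~\ref{lem:ties} applies with $a=ct^{1/(d-1)}$. Take $t=\eps^{2(d-1)/(2d-1)}$ for the first claim and $t=\kappa\eps/4$ for the second.
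\end{proof}

\end{document}
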